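\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}
\title{Error Localization in Robust Analog Lagrange Coded Computing: A Short Proof of the Pairwise Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Analog Lagrange Coded Computing (ALCC) identifies $A$ Byzantine workers among $N$ by evaluating a noisy error-locator polynomial at the $N$-th roots of unity. Modeling the noise on its coefficients as i.i.d.\ complex Gaussian, Borah and Harshan gave a lower bound on the probability that an honest index $j$ is preferred to a Byzantine index $i$. Their bound has unspecified constants, and its derivation uses two approximations. In the same model, we prove the bound by conditioning on one Gaussian variable and applying two elementary inequalities. The proof has no approximation, and it gives explicit constants for every pair of indices and every noise variance. If $N$ does not divide $(A+1)(j-i)$, the bound holds with the exact locator value in the exponent and with a constant $\eta$ that is independent of the variance and within a factor of three of the smallest possible. For the other pairs, it holds after either rescaling the locator value or letting $\eta$ depend on the variance, and we prove that one of these adjustments is unavoidable.
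\end{abstract}

\begin{IEEEkeywords}
Coded computing, Byzantine workers, DFT codes, error localization, pairwise error probability.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Coded computing adds redundancy to a distributed task so that a master node can tolerate slow, curious or dishonest workers. Lagrange Coded Computing \cite{lcc} achieves this for polynomial functions over finite fields, and Analog Lagrange Coded Computing (ALCC) \cite{alcc} carries the construction over to floating-point data. The results returned by the workers in ALCC are codewords of a Discrete Fourier Transform (DFT) code, so a DFT decoder can remove the errors of a limited number of Byzantine workers \cite{gupta,isit,ralcc}. In finite precision, however, the decoder may blame the wrong worker. The main theorem of Borah and Harshan \cite[Theorem~1]{ralcc} is a lower bound on the pairwise probability of this event. Their joint localization method, share assignment and colluding attacks are all designed using this bound.

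\subsection{Motivation}

The derivation in \cite[Appendix~B]{ralcc} averages over the constant coefficient of the noise, discards a term, and replaces the resulting $Q$-function by its Chernoff approximation. It then introduces a constant $\eta$ through an inequality that holds with high probability when the noise is small, and finally evaluates two Gaussian integrals. The Chernoff expression bounds the $Q$-function from above, and the event on which the second inequality fails is not accounted for. Thus, the derivation does not tell us which values of $\eta$ give a true lower bound. This raises two questions: (i) Is there a short proof that needs neither approximation? (ii) Can $\eta$ be kept fixed as the noise variance changes?

\subsection{Contributions}

All our results are in the model of \cite{ralcc}, in which the number of errors $A$ is known and the noise on the locator coefficients is i.i.d.\ complex Gaussian.

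1) We give a short proof of \cite[Theorem~1]{ralcc} for all $N$ and $A$, all pairs of indices and all noise variances, with explicit constants. The idea is that the error event becomes a half-plane after conditioning on one suitably chosen variable (see Theorem~\ref{thm:main} and Appendix~\ref{app:main}).

2) The derivation in \cite{ralcc} takes the constants $c_I,c_Q$ of the bound to be the real and imaginary parts of the locator value at the honest index. For this choice, we show that an $\eta$ valid for all variances exists if and only if $N\nmid(A+1)(j-i)$, where $j$ and $i$ are the two indices. In that case, our $\eta$ is within a factor of three of the smallest possible (see Proposition~\ref{prop:sharp}). This converse is not used in the proof of the theorem.

\subsection{Novelty}

The bound is due to Borah and Harshan. It was announced without proof for neighbouring indices in \cite{isit}, and the only derivation of it known to us is the one in \cite{ralcc}. Table~\ref{tab:novelty} compares that derivation with ours. Analogous bounds for decoders based on the Discrete Cosine Transform appear in \cite{profiled,rbacc}. They concern a different code, and we do not address them.

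Two of our ingredients are classical. Decorrelating two complex Gaussian variables by a phase rotation followed by a sum and a difference is a device from noncoherent detection that goes back to Stein \cite{stein}. Lower bounds on the $Q$-function by a single exponential are studied in \cite{chang,cote}, and we prove the elementary one that we need in a line. Our contribution is to combine these so that the bound of \cite{ralcc} follows directly, and to delimit its constants.

\begin{table}[ht]
\centering
\caption{Comparison of the two arguments.}
\label{tab:novelty}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Aspect} & \textbf{Derivation in \cite{ralcc}} & \textbf{This work}\\
\hline
Conditioning & On $A$ noise coefficients & On one linear form\\
Removing the conditioning & Two Gaussian integrals & Pointwise bound, no averaging\\
Treatment of the $Q$-function & Chernoff approximation & One-line lower bound\\
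Noise variance & Assumed small in one step & Arbitrary\\
Constant $\eta$ & Unspecified & Explicit\\
\hline
\end{tabular}
\end{table}

\section{ALCC with Byzantine Worker Nodes}
\label{sec:model}

Let $[N]=\{1,\ldots,N\}$ and $\iota^2=-1$, and let $X_q=\exp(-2\pi\iota(q-1)/N)$ for $q\in[N]$. In ALCC, each entry of the result of worker $q$ is the value at $X_q$ of a polynomial of degree less than $K$. Collecting one entry from every worker therefore gives a codeword of an $(N,K)$ DFT code. Byzantine workers add an error vector $\mathbf{e}$ to this codeword. Let $\mathcal{L}\subset[N]$ be the support of $\mathbf{e}$ and let $A=|\mathcal{L}|$. Decoding requires $A\le\lfloor (N-K)/2\rfloor$, but Theorem~\ref{thm:main} needs only $1\le A<N$.

The error-locator polynomial $g(z)$ has degree $A$, and its roots are the points $X_i$ with $i\in\mathcal{L}$. Following \cite[Section~IV-A and Appendix~B]{ralcc}, the decoder observes
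\begin{equation}
\label{eq:model}
\bar g(z)=g(z)+e(z),\qquad e(z)=\sum_{l=0}^{A}e_lz^l,
\end{equation}
where $e_0,\ldots,e_A$ are i.i.d.\ as $\mathcal{CN}(0,\sigma_p^2)$ with $\sigma_p^2>0$. It declares the $A$ indices with the smallest values of $|\bar g(X_q)|$ to be in error. For $i\in\mathcal{L}$ and $j\in[N]\setminus\mathcal{L}$, the pairwise error probability is
\begin{equation}
\label{eq:pep}
PEP_{j,i}=\Prob\big(|\bar g(X_j)|^2\le|\bar g(X_i)|^2\big).
\end{equation}
We write $z^*$ for the complex conjugate of $z$, and $Q(x)$ for the probability that a standard real Gaussian variable exceeds $x$.

\section{Error Localization for Robust ALCC}
\label{sec:localization}

Fix $i\in\mathcal{L}$ and $j\notin\mathcal{L}$. Put $c=g(X_j)\ne0$, $\theta=2\pi(i-j)/N$ and $\zeta=X_j/X_i=\exp(\iota\theta)\neq1$, and define
\[
\rho=\sum_{l=0}^{A}\zeta^l,\qquad
S=\sum_{l=1}^{A}(1-\cos l\theta)=A+1-\Real\rho,\qquad
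T=A+1+|\rho|.
\]
Here $S>0$ is the sum that appears in the bound of \cite{ralcc}, and $T$ is the quantity that our proof produces. Since $(1-\zeta)\rho=1-\zeta^{A+1}$, their difference satisfies
\begin{equation}
\label{eq:gap}
\delta\triangleq T-S=\Real\rho+|\rho|\ \ge\ \Real\rho-\Real(\zeta\rho)=1-\cos\big((A+1)\theta\big).
\end{equation}

\begin{definition}
The pair $(j,i)$ is called \emph{resonant} if $N$ divides $(A+1)(j-i)$.
\end{definition}

A resonant pair has $\rho=0$, and hence $\delta=0$. Every other pair has $\delta>0$ by \eqref{eq:gap}.

\subsection{Lower Bound on the Pairwise Error Probability}

\begin{theorem}
\label{thm:main}
In the model \eqref{eq:model}, let $N$, $A$, $\sigma_p^2$, $\mathbf{e}$ and the pair $(j,i)$ be given. Then
\begin{equation}
\label{eq:bound}
PEP_{j,i}\ \ge\ PL_{j,i}\triangleq\frac{\kappa}{1+\kappa}\exp\left(-\frac{\eta\,(c_I^2+c_Q^2)\,\kappa}{4\sigma_p^2(1+\kappa)}\right),
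\qquad \kappa=\frac{2}{\eta S},
\end{equation}
for each of the following choices of the real constants $\eta,c_I,c_Q$.
\begin{enumerate}
\item[(i)] For every pair: $\eta>\dfrac{2}{S}$ and $c_I+\iota c_Q=c\,\sqrt{\dfrac{S(1+\kappa)}{T(1-\kappa)}}$.
\item[(ii)] For every non-resonant pair: $\eta\ge\dfrac{2}{S}+\dfrac{4}{\delta}$ and $c_I+\iota c_Q=c$.
\item[(iii)] For every pair: $\eta\ge\dfrac{16}{S}\Big(1+\dfrac{|c|^2}{2\sigma_p^2S}\Big)$ and $c_I+\iota c_Q=c$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The statement of \cite[Theorem~1]{ralcc} is that \eqref{eq:bound} holds with some constants $\eta,c_I,c_Q$ depending on $\mathbf{e}$ and the two indices. Part (i) proves this for every pair, with constants that do not involve $\sigma_p^2$. Parts (ii) and (iii) prove it with the particular choice $c_I+\iota c_Q=g(X_j)$ made in \cite[Appendix~B]{ralcc}. In (i) and (ii), the same constants work for all $\sigma_p^2$, which is what the monotonicity statement \cite[Corollary~1]{ralcc} requires. One value of $\eta$ even serves all the non-resonant pairs at once.

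\begin{corollary}
\label{cor:uniform}
With $c_I+\iota c_Q=g(X_j)$ and $\eta\ge3N^2/4$, the bound \eqref{eq:bound} holds for every non-resonant pair and every $\sigma_p^2>0$. If $A+1<N$, this includes all neighbouring pairs, and it includes all pairs when $N$ is prime.
\end{corollary}

\begin{IEEEproof}
The first term of $S$ and the right-hand side of \eqref{eq:gap} are each at least $1-\cos(2\pi/N)=2\sin^2(\pi/N)\ge8/N^2$. Hence $2/S+4/\delta\le3N^2/4$, and Theorem~\ref{thm:main}(ii) applies. In the two cases listed, $j-i$ is coprime to $N$, so resonance would force $N$ to divide $A+1$.
\end{IEEEproof}

\subsection{Limits on the Choice of the Constants}

The next result shows that the restriction in Theorem~\ref{thm:main}(ii) comes from the bound itself, and not from our proof.

\begin{proposition}
\label{prop:sharp}
Let $c_I+\iota c_Q=g(X_j)$, and fix $\eta>0$. If $\eta\delta<2$, then \eqref{eq:bound} fails for all sufficiently small $\sigma_p^2$. If $\eta S<2$, then it fails for all sufficiently large $\sigma_p^2$.
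\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

Thus, for a resonant pair, no proof can have both $c_I+\iota c_Q=g(X_j)$ and an $\eta$ independent of $\sigma_p^2$. Parts (i) and (iii) of Theorem~\ref{thm:main} show that either requirement can be met on its own. For a non-resonant pair, every $\eta$ that is valid for all variances is at least $\max\{2/S,2/\delta\}$, which is at least one third of the threshold in part (ii).

\begin{example}
Take $N=11$ and $A=2$, as in the share assignment experiments of \cite{ralcc}. Here $\rho=\zeta(1+2\cos\theta)$. For indices at cyclic distance $1,\ldots,5$, the thresholds $2/S+4/\delta$ are about $3.50$, $2.44$, $7.16$, $8.52$ and $3.17$. The value $\eta=10$ used in those experiments is therefore valid in \eqref{eq:bound} for all pairs and all variances.

Next, take $N=27$, $\mathcal{L}=\{1,2\}$, $i=1$ and $j=10$. This pair is resonant, with $S=3$. The variables $\bar g(X_j)\sim\mathcal{CN}(c,3\sigma_p^2)$ and $\bar g(X_i)\sim\mathcal{CN}(0,3\sigma_p^2)$ are independent, so
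\[
PEP_{j,i}=\mathbb{E}\exp\Big(-\frac{|\bar g(X_j)|^2}{3\sigma_p^2}\Big)=\frac12\exp\Big(-\frac{|c|^2}{6\sigma_p^2}\Big).
\]
With $c_I+\iota c_Q=c$, the exponent of $PL_{j,i}$ is $-|c|^2/(6\sigma_p^2(1+\kappa))$. For any fixed $\eta$, it follows that $PL_{j,i}$ exceeds $PEP_{j,i}$ when $\sigma_p^2$ is small.
\end{example}

\section{Summary and Future Directions}

We have given a short proof, with explicit constants, of the pairwise error bound of \cite{ralcc}. We have also determined the pairs for which the bound holds with the exact locator value and a constant $\eta$ independent of the noise variance. Like \cite{ralcc}, we have modeled the noise on the locator coefficients as independent, whereas an actual decoder introduces correlations. Our conditioning step uses the fact that the two evaluations have equal variances, and extending it to correlated coefficients is a natural next problem.

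\appendix

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{Step 1: Conditioning.} The variables $U=\bar g(X_j)$ and $V=\bar g(X_i)$ have means $c$ and $0$, the same variance $(A+1)\sigma_p^2$, and covariance $\mathbb{E}[(U-c)V^*]=\sigma_p^2\rho$. Write $\rho=w|\rho|$ with $|w|=1$, so that the covariance of $U$ and $wV$ is the real number $\sigma_p^2|\rho|$. Then
\[
W=U+wV\qquad\text{and}\qquad Y=U-wV
\]
are uncorrelated. Since $W-c$ and $Y-c$ are complex linear forms in $e_0,\ldots,e_A$, they are jointly circularly symmetric Gaussian, and hence independent. We have $W\sim\mathcal{CN}(c,2\sigma_p^2T)$. Also, $Y\neq0$ almost surely, because its variance $2\sigma_p^2(A+1-|\rho|)$ is positive.

Now $|U|^2-|V|^2=\Real(WY^*)$. Given $Y$, this is a real Gaussian variable with mean $\Real(cY^*)\le|c||Y|$ and variance $\sigma_p^2T|Y|^2$. Therefore, with $x=|c|/(\sigma_p\sqrt T)$,
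\begin{equation}
\label{eq:cond}
PEP_{j,i}=\mathbb{E}\,Q\left(\frac{\Real(cY^*)}{\sigma_p\sqrt{T}\,|Y|}\right)\ \ge\ Q(x).
\end{equation}

\textbf{Step 2: Bounding $Q$.} In all three cases $\eta>2/S$, that is, $0<\kappa<1$. The Cauchy--Schwarz inequality gives $(x+s)^2\le x^2/(1-\kappa)+s^2/\kappa$, and so
\begin{equation}
\label{eq:key}
PEP_{j,i}\ \ge\ \frac{1}{\sqrt{2\pi}}\int_0^\infty\exp\Big(-\frac{(x+s)^2}{2}\Big)\,ds\ \ge\ \frac{\sqrt\kappa}{2}\exp\left(-\frac{|c|^2}{2\sigma_p^2\,T(1-\kappa)}\right).
\end{equation}

\textbf{Step 3: Comparison.} Since $\eta\kappa=2/S$, the right-hand side of \eqref{eq:bound} is
\begin{equation}
\label{eq:pl}
PL_{j,i}=\frac{\kappa}{1+\kappa}\exp\left(-\frac{c_I^2+c_Q^2}{2\sigma_p^2\,S(1+\kappa)}\right).
\end{equation}
The prefactors satisfy $\sqrt\kappa/2\ge\kappa/(1+\kappa)$, because $1+\kappa\ge2\sqrt\kappa$.

In case (i), the exponents in \eqref{eq:key} and \eqref{eq:pl} are equal, and \eqref{eq:bound} follows.

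In case (ii), the hypothesis says that $1/\kappa\ge1+2S/\delta=(T+S)/(T-S)$. This is the same as $T(1-\kappa)\ge S(1+\kappa)$, and \eqref{eq:bound} follows again.

In case (iii), put $y=|c|^2/(2\sigma_p^2S)$. The hypothesis gives $\kappa\le1/8$ and $\kappa y\le1/8$. Dividing \eqref{eq:key} by \eqref{eq:pl} and using $T\ge S$, we obtain
\[
\frac{PEP_{j,i}}{PL_{j,i}}\ \ge\ \frac{1}{2\sqrt\kappa}\exp\Big(-\frac{2\kappa y}{1-\kappa^2}\Big)\ \ge\ \sqrt2\,\exp\Big(-\frac{16}{63}\Big)>1.
\]
This proves the theorem.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Suppose that $\eta\delta<2$, which is equivalent to $T<S(1+\kappa)$. On the error event, $|c|\le|e(X_j)|+|e(X_i)|$. The right-hand side equals $|e(X_j)+u\,e(X_i)|$ for some $u$ with $|u|=1$. For every such $u$,
\[
\sum_{l=0}^{A}|X_j^l+uX_i^l|^2=2(A+1)+2\Real(u^*\rho)\le2T.
\]
By the Cauchy--Schwarz inequality, the error event thus implies $\sum_{l}|e_l|^2\ge|c|^2/(2T)$. The variables $|e_l|^2/\sigma_p^2$ are independent and exponentially distributed with mean one. Markov's inequality then gives, for $0<\lambda<1$,
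\[
PEP_{j,i}\le(1-\lambda)^{-(A+1)}\exp\Big(-\frac{\lambda|c|^2}{2\sigma_p^2T}\Big).
\]
Choose $\lambda$ with $T/(S(1+\kappa))<\lambda<1$. Since $c\ne0$, comparison with \eqref{eq:pl} shows that $PEP_{j,i}/PL_{j,i}\to0$ as $\sigma_p^2\to0$.

Now suppose that $\eta S<2$, so that $\kappa>1$, and let $\sigma_p^2\to\infty$. The equality in \eqref{eq:cond} gives $PEP_{j,i}\le Q(-x)$, which tends to $1/2$. On the other hand, $PL_{j,i}$ tends to $\kappa/(1+\kappa)>1/2$. This proves the proposition.

\end{document}
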